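# The Worst-Case Price of Short Packets in Dense Sensor Fusion over Multiple Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study what smart sensors should transmit when a collectively observable Gaussian linear process is estimated over independent Bernoulli lossy channels. The benchmark is the filter that receives a sensor's whole measurement history with every delivered packet. Let the state dimension be at most $n\ge2$, let each sensor have at most $m\le n$ outputs, and let all arrival rates be at least $\lambda$, where $\lambda\le m/n$. We consider the dense limit, in which every sensor is split into many weaker copies. In the worst case over processes and sensors, the mean-square error of the best linear packets with $D$ entries exceeds the benchmark by the factor
$$\Theta\Big(1+\frac nD\ln\Big(2+\frac m{n\lambda}\Big)\Big),$$
with absolute constants. For stable processes, the same law holds for arbitrary $D$-bit codes. The upper bound needs no feedback, and the lower bound allows feedback and unlimited memory. Local Kalman estimates, in contrast, can lose a factor of order $1/(\lambda\ln(1/\lambda))$ under every fusion rule. For a given network and a finite horizon, a semidefinite program yields packets within a factor $2$ of the best linear ones in the dense limit. High-probability guarantees are also given for finite networks in which no sensor dominates and, against a benchmark with less reliable channels, for arbitrary networks.

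**Keywords:** State estimation, sensor fusion, lossy channel, collective observability, packet length.

## 1 Introduction

Large wireless sensor networks are built from many inexpensive devices. Each device sees a part of the process, measures it poorly, and gets a packet through only occasionally. The accuracy of a remote estimate then depends on what these few packets contain.

With raw measurements, estimation of an unstable process fails below a critical arrival rate (Sinopoli et al., 2004). A smart sensor can do better. If it is the only sensor, its local Kalman estimate is as good as its entire measurement history, for every loss pattern (Gupta et al., 2007). Local Kalman estimates have therefore become the standard packets in multi-sensor fusion (Sun and Deng, 2004). Wu et al. (2020), the starting point of this work, brought this architecture to lossy channels with collective observability. Their estimator linearly combines the latest local estimate received from each sensor, and they left globally optimal fusion as future work.

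With several sensors, local estimates no longer carry all the useful information, and the gap to centralized filtering grows with the number of sensors (Chen et al., 2003). Chiuso and Schenato (2011) studied the ideal *infinite-bandwidth filter* and showed that limited bandwidth cannot attain it in general. Gupta et al. (2009) attained it for two sensors by using acknowledgments. Sui et al. (2019) showed that short coded packets achieve the weakest stability condition among linear coders, while noting that their design need not minimize the error. Local filters tuned to a known or presumed global measurement model were proposed by Govaers and Koch (2012) and Reinhardt et al. (2012). To our knowledge, no earlier result determines how much accuracy packets of a given length must lose, uniformly over processes.

In this work, we answer this question for dense networks. Three difficulties arise:

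1. A sensor without feedback knows neither **when its packet will be used** nor **which other packets will be available**. The optimal weights on its measurements depend on both.
2. The guarantee should be **uniform in the process**. Arguments based on the forgetting rate of a filter give constants that depend on the poles and the noise levels.
3. A matching lower bound has to cover **time-varying and adaptive encoders**, and estimators that store every packet.

Our contributions are the following:

1. We determine, up to absolute constants, the **worst-case price of short packets** in the dense limit for $n\ge2$ and $\lambda\le m/n$ (**Theorem 1**). The result covers linear packets for all collectively observable processes, and arbitrary digital codes for stable ones. For $m=n$ it covers every arrival rate, and the price of $n$-dimensional packets is $\Theta(\ln(2/\lambda))$. The price of **local Kalman estimates** can be almost $1/\lambda$ (**Proposition 3**).
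2. For each network and finite horizon, a **semidefinite program** gives feedback-free packets that, in the dense limit, are within a factor $2$ of the best linear scheme with feedback (**Theorem 2**).
3. For **finite networks of non-identical sensors**, we give high-probability guarantees whose constants do not depend on the process. One requires that no sensor dominates (**Theorem 3**). The other has no such requirement, but compares with less reliable channels (**Theorem 4**).

Several tools are borrowed. Besides tuning to presumed global information, we use dyadic summaries from streaming algorithms (Datar et al., 2002), the factor $\pi/2$ for sign quantization (see Ribeiro et al., 2006), and convex relaxation from experimental design (Pukelsheim, 1993). The converse combines a Fisher-information bound in the style of Barnes et al. (2020) with the singular-value bound used for private counting (Li and Miklau, 2013; Henzinger et al., 2023). Lemma 5 adapts an exchangeability argument of Cohen et al. (2015).

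Section 2 sets up the problem. Section 3 presents the packet design and the main results. Section 4 examines local Kalman estimates, and Section 5 concludes.

**Notations:** The symbols $X'$, $X^\dagger$ and $\|X\|_*$ denote the transpose, the pseudo-inverse and the sum of the singular values. The semidefinite order is $\preceq$, and $\operatorname{Diag}$ forms a block diagonal matrix. For an integer interval $B$, $y_B$ stacks the vectors $y_t$, $t\in B$, and $I_B$ is the identity on $\mathbb R^B$. All projectors are orthogonal. The constants $c_0,c_1,c_2,c_3$ are positive and absolute. The main variables are listed in Appendix A.

## 2 Preliminaries

### 2.1 Process and sensor models

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k^{(i)}=C_ix_k+v_k^{(i)},\quad i=1,\dots,N,$$
where $x_k\in\mathbb R^n$ and $y_k^{(i)}\in\mathbb R^{m_i}$ with $m_i\le m$. The variables $x_0\sim\mathcal N(0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k^{(i)}\sim\mathcal N(0,I)$ are mutually independent. Any positive definite measurement covariance reduces to this form by whitening. Write $S_i:=C_i'C_i$.

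**Assumption 1.** $Q\succ0$, $\Sigma_0\succ0$, and $(A,[C_1'\ \cdots\ C_N']')$ is observable.

### 2.2 Communication over independent lossy channels

Each sensor sends one packet per step. The arrival indicators $\gamma_k^{(i)}$ are independent of each other, of $x_0$ and of the noises, with $\mathbb P(\gamma_k^{(i)}=1)=\lambda_i\ge\lambda>0$. Put $q_i:=1-\lambda_i$. The holding time $\tau_k^{(i)}$ is the age of the latest delivered packet of sensor $i$, and is infinite if there is none.

The *public information* at time $k$ consists of an independent random seed, together with all arrival indicators and delivered packets before time $k$. We consider two kinds of schemes of length $D$.

- In a **linear scheme**, the packet is $Hy^{(i)}_{\{0,\dots,k\}}\in\mathbb R^D$, where $H$ may depend on $i$, $k$ and the public information.
- In a **digital scheme**, the packet is any measurable function of $y^{(i)}_{\{0,\dots,k\}}$ and the public information, with values in $\{0,1\}^D$.

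A scheme is *feedback-free* if the seed is the only public information that the sensors use. The estimate $\hat x_k$ may depend on the seed and on all indicators and delivered packets up to time $k$. Its error is $e_k:=x_k-\hat x_k$.

**Remark 1.** Unrestricted real-valued packets are excluded because a single real number can encode a whole history.

### 2.3 Error covariance and the infinite-bandwidth benchmark

Let $\mathbf x$ stack $x_0,\dots,x_k$. Let $J_k\succ0$ be its inverse covariance, and write $x_k=E_k\mathbf x$. For $\mathcal I\succeq0$ define
$$\mathcal P_k(\mathcal I):=E_k(J_k+\mathcal I)^{-1}E_k'.$$
Observing $H\mathbf x$ in independent standard Gaussian noise leaves $x_k$ with covariance $\mathcal P_k(H'H)$.

The infinite-bandwidth filter knows $y_t^{(i)}$ for all $t\le k-\tau_k^{(i)}$. Its covariance is
$$P_k^\infty=\mathcal P_k\Big(\operatorname{Diag}_{0\le t\le k}\sum_{i:\,\tau_k^{(i)}\le k-t}S_i\Big).$$
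We also use its deterministic counterpart
$$\bar P_k:=\mathcal P_k\big(\operatorname{Diag}_{0\le t\le k}\bar S(k-t)\big),\qquad \bar S(d):=\sum_i(1-q_i^{d+1})S_i .$$

**Lemma 1.**

(i) $\mathcal P_k$ is convex in the semidefinite order. If $\mathcal I_1\succeq\theta\mathcal I_2$ with $0<\theta\le1$, then $\mathcal P_k(\mathcal I_1)\preceq\theta^{-1}\mathcal P_k(\mathcal I_2)$.

(ii) Every scheme satisfies $\bar P_k\preceq\mathbb E[P_k^\infty]\preceq\mathbb E[e_ke_k']$.

(iii) Both $\bar P_k$ and $\bar P_k^{-1}$ are bounded in $k$.

**Proof.** Matrix inversion is convex and decreasing, and $J_k+\mathcal I_1\succeq\theta(J_k+\mathcal I_2)$. This gives (i).

The first inequality in (ii) is Jensen's. By induction on time, each delivered packet is a function of the seed, the indicators and the data of the infinite-bandwidth filter. This gives the second.

Since $\bar S(d)\succeq\lambda\sum_iS_i$, the matrix $\bar P_k$ is dominated by the Kalman covariance of a time-invariant observable system, which is bounded. Finally, $\bar P_k^{-1}$ is a Schur complement, so it is at most the last diagonal block of the information matrix. For $k\ge1$ this block is $Q^{-1}+\bar S(0)$. ∎

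**Lemma 2.** In a linear scheme, let $\Pi_{i,k}$ project onto the span of the rows of the matrices $H$ used in the packets delivered by sensor $i$ up to time $k$, padded with zeros. Given the estimator's information, $\mathbf x$ is Gaussian with inverse covariance
$$J_k+\sum_i(I\otimes C_i)'\Pi_{i,k}(I\otimes C_i).$$

**Proof.** Condition on the seed and the indicators, and reveal the delivered packets in time order. Each is a linear function of the underlying Gaussian variables, with a matrix determined by what has already been revealed. By induction, the conditional law is the same as if the realized matrices had been fixed in advance. For fixed matrices, the packets of sensor $i$ are equivalent to $\Pi_{i,k}y^{(i)}_{\{0,\dots,k\}}$. ∎

### 2.4 Problem formulation

The *price* of a scheme is its worst error ratio over quadratic criteria:
$$\rho:=\sup_{\Omega\succeq0,\ \Omega\ne0}\ \limsup_{T\to\infty}\frac{\sum_{k<T}\mathbb E[e_k'\Omega e_k]}{\sum_{k<T}\operatorname{tr}(\Omega\,\mathbb E[P_k^\infty])}\ \ge1 .$$

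A *network* consists of the process, the sensors and the arrival rates. Its **$M$-fold split** replaces each sensor $i$ by $M$ copies with matrix $M^{-1/2}C_i$, arrival rate $\lambda_i$, and independent noises and channels. The same sensing capability is thus spread over more devices, and $\bar S$ and $\bar P_k$ are unchanged. The *dense limit* is $M\to\infty$.

**Problem 1 (Price of short packets).** Let $\mathfrak N$ be the set of networks satisfying Assumption 1 with state dimension at most $n$, at most $m$ outputs per sensor, and arrival rates at least $\lambda$. Determine
$$\Gamma_{\rm lin}:=\sup_{\mathfrak N}\ \limsup_{M\to\infty}\ \inf\rho ,$$
where the infimum is over linear schemes of length $D$ on the $M$-fold split. Determine also $\Gamma_{\rm dig}$, defined in the same way with digital schemes and Schur stable $A$.

## 3 Main results

We first construct the packets and then show that their worst-case price has the optimal order.

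### 3.1 Packet design and linear fusion

For an interval $B$ and a matrix $G\succeq0$, let $\Xi(B,G)$ be the space of sequences $(\xi_t)_{t\in B}$ in $\mathbb R^n$ satisfying
$$-Q^{-1}A\xi_{t-1}+(Q^{-1}+A'Q^{-1}A+G)\xi_t-A'Q^{-1}\xi_{t+1}=0\tag{1}$$
whenever $t-1,t+1\in B$. When the information per step equals $G$ throughout $B$, only this small space matters.

**Lemma 3.**

(i) $\dim\Xi(B,G)\le2n$. Moreover, some space $\mathcal V(B,G)\subseteq\mathbb R^B$ of dimension $\min\{|B|,2n\}$ contains every scalar component of every $\xi\in\Xi(B,G)$.

(ii) Partition $\{0,\dots,k\}$ into intervals $B$, and let $\mathcal I_0=\operatorname{Diag}_B(I_B\otimes G_B)$ with $G_B\succeq0$. Suppose $\mathcal I\succeq0$ satisfies $\mathcal I\xi=\mathcal I_0\xi$ whenever $\xi_B\in\Xi(B,G_B)$ for all $B$. Then $\mathcal P_k(\mathcal I)=\mathcal P_k(\mathcal I_0)$.

See Appendix B for proof.

Packets sent at different times must refer to the same intervals. Fix integers $h\ge2$ and $L\ge1$, and put $d_{\max}:=h2^L$. A *level-$\ell$ block* is an interval $\{a2^\ell,\dots,(a+1)2^\ell-1\}$ with integer $a\ge0$. The list $\mathcal L_s$ consists of the following pairs $(B,d)$, where $d$ is a nominal age:

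- for $0\le\ell<L$, each of the last $2h+1$ level-$\ell$ blocks contained in $\{0,\dots,s\}$, paired with each $d=r2^\ell$, $r=0,\dots,2h$;
- each interval $\{0,\dots,j-1\}$, where $j$ is one of the $h+1$ largest positive multiples of $2^L$ not exceeding $s+1$, paired with $d=d_{\max}$.

If fewer such intervals exist, all of them are taken.

**Lemma 4.** For every $k$ there is a partition $\mathcal B_k$ of $\{0,\dots,k\}$ into intervals $B$, with integers $0\le d_B\le d_{\max}$, such that:

(i) $(B,d_B)\in\mathcal L_s$ whenever $k-d_B\le s\le k$;

(ii) every $t\in B$ has $k-t\ge d_B$;

(iii) if $d_B<d_{\max}$, then every $t\in B$ has $k-t+1\le(1+2/h)(d_B+1)$, and there are at most $(2h+1)L$ such intervals.

If $2^L\ge1/\lambda$, then also
$$\bar S(k-t)\preceq(1+2/h)\,\bar S(d_B),\qquad t\in B\in\mathcal B_k.\tag{2}$$

See Appendix C for proof.

**Sensors.** Choose design matrices $G(0),\dots,G(d_{\max})\succeq0$ offline. At time $s$, for each $(B,d)\in\mathcal L_s$, sensor $i$ computes the coefficients $\psi'y_B^{(i)}$. Here $\psi$ runs over one of two orthonormal systems:

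- the *matched* system, an orthonormal basis of $(I_B\otimes C_i)\,\Xi(B,G(d))$;
- the *common* system, the Kronecker products of an orthonormal basis $\{\phi\}$ of $\mathcal V(B,G(d))$ with the standard basis of $\mathbb R^{m_i}$.

Define
$$K(m):=(2h+1)^2\sum_{\ell<L}\min\{m2^\ell,2n\}+2n(h+1)\ \le\ c_0h^2n\ln\Big(2+\frac{m2^L}n\Big).\tag{3}$$
The inequality holds because the terms with $m2^\ell\le2n$ sum to at most $4n$, and there are at most $\log_2(1+m2^L/n)$ other terms.

The number of coefficients is at most $K:=K(m)$ for the matched system, and at most $K:=mK(1)$ for the common system. The sensor pads them to $K$ slots and transmits $\min\{D,K\}$ slots. These are chosen uniformly from the seed, independently across sensors and times. Each coefficient is therefore sent with probability
$$p:=\min\{1,D/K\}.$$
This is a feedback-free linear scheme.

**Estimator.** For each $B\in\mathcal B_k$, the estimator collects the coefficients of $(B,d_B)$ found in the latest packets of the sensors with $\tau_k^{(i)}\le d_B$. The intervals are disjoint and the systems are orthonormal. Hence the collected vector has the form $z_k=H_k\mathbf x+\tilde v_k$ with $\tilde v_k\sim\mathcal N(0,I)$. The fusion rule is
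$$\hat x_k=W_kz_k,\qquad W_k:=E_k(J_k+H_k'H_k)^{-1}H_k'.\tag{4}$$
Given the seed and the indicators, its error covariance is $P_k=\mathcal P_k(H_k'H_k)$.

**Remark 2.** As in Wu et al. (2020), rule (4) is linear in the latest packets. Unlike their rule, it also uses the prior law of the process.

The *standard design* takes $G(d)=\bar S(d)$ and the least $L\ge1$ with $2^L\ge1/\lambda$. Then $2^L\le2/\lambda$. We write
$$\alpha:=\frac{h+2}{(h-1)p}.$$

### 3.2 Worst-case price in the dense limit

Define the critical packet length
$$D^*:=n\ln\Big(2+\frac m{n\lambda}\Big).$$

**Proposition 1 (Achievability).** Fix a network in $\mathfrak N$, $h$ and $D$. On its $M$-fold split, use the standard design with the matched system. An estimator that stores only the latest packets and its previous estimate achieves
$$\mathbb E[e_ke_k']\preceq(\alpha+o(1))\bar P_k\quad\text{as }M\to\infty,$$
uniformly in $k$. If $A$ is Schur stable, sending only the sign of each entry achieves the same bound with $\pi\alpha/2$ in place of $\alpha$.

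See Appendix D for proof. Taking $p=1$ and $h$ arbitrarily large, and using Lemma 1(ii), we obtain
$$\bar P_k\preceq\mathbb E[P_k^\infty]\preceq(1+o(1))\bar P_k\quad\text{uniformly in }k.\tag{5}$$

**Proposition 2 (Converse).** Let $n\ge2$, $1\le m\le n$ and $0<\lambda\le m/n$. There are a network in $\mathfrak N$ with Schur stable $A$ and a nonzero $\Omega\succeq0$ with the following property. For all $M$ and $D$, every linear or digital scheme of length $D$ on the $M$-fold split satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[e_k'\Omega e_k]\ \ge\ \frac{D^*}{36\pi^2D}\,\sup_k\operatorname{tr}(\Omega\bar P_k).$$

See Appendix E for proof.

**Theorem 1.** For all $n\ge2$, $1\le m\le n$, $0<\lambda\le m/n$ and $D\ge1$, both $\Gamma=\Gamma_{\rm lin}$ and $\Gamma=\Gamma_{\rm dig}$ satisfy
$$c_1\Big(1+\frac{D^*}D\Big)\ \le\ \Gamma\ \le\ c_2\Big(1+\frac{D^*}D\Big).$$
Moreover, $\Gamma_{\rm lin}\le1+\epsilon$ whenever $0<\epsilon\le1$ and $D\ge c_3\epsilon^{-2}D^*$. The upper bounds are attained by feedback-free schemes and hold for every $\lambda\in(0,1]$.

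**Proof.** By (3), the standard design has $K(m)\le2c_0h^2D^*$. A smaller state dimension only decreases $K(m)$. Apply Proposition 1 and Lemma 1(ii). The choice $h=2$ gives $\alpha=4\max\{1,K(m)/D\}$. The choice $h=1+\lceil3/\epsilon\rceil$ gives $\alpha\le1+\epsilon$ once $D\ge K(m)$.

Conversely, Proposition 2 and (5) give $\Gamma\ge\max\{1,D^*/(36\pi^2D)\}$. ∎

**Remark 3.** A sensor with $m$ outputs and arrival rate $\lambda$ gathers $m/\lambda$ numbers per delivered packet on average. For small $\lambda$, the length $D^*$ is only logarithmic in this quantity. It does not depend on the eigenvalues, the noise levels or the number of different sensors.

### 3.3 Near-optimal packets for a given network

A particular network may need shorter packets than the worst one. Fix a horizon $T$, a weight $\Omega\succeq0$ and the cost $\sum_{k<T}\mathbb E[e_k'\Omega e_k]$.

**Problem 2 (Packet design program).** Over symmetric matrices $X_{i,k}$ of size $m_i(k+1)$, minimize
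$$\sum_{k<T}\operatorname{tr}\Big[\Omega\,\mathcal P_k\Big(\sum_i(I\otimes C_i)'\,Y_{i,k}\,(I\otimes C_i)\Big)\Big],\qquad Y_{i,k}:=\sum_{s\le k}X_{i,s},$$
subject to
$$0\preceq X_{i,k}\preceq\lambda_iI,\qquad\operatorname{tr}X_{i,k}\le\lambda_iD,\qquad Y_{i,T-1}\preceq I.$$
Smaller matrices are padded with zeros before they are added.

By Schur complements, this is a semidefinite program. Denote its optimal value by $V$.

**Theorem 2.** For every $M\ge1$, every linear scheme of length $D$ on the $M$-fold split has cost at least $V$. An optimizer of Problem 2 yields a feedback-free linear scheme of length $D$ with cost at most $2V+o(1)$ as $M\to\infty$. The estimator of this scheme uses all delivered packets.

See Appendix F for proof.

### 3.4 Finite networks of non-identical sensors

The next two results need neither a limit nor identical copies. Let $\eta$ be the smallest number such that
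$$S_i\preceq\eta\sum_j\lambda_jS_j\quad\text{for all }i.$$
A small $\eta$ means that no sensor dominates the information delivered in an average step. For $N$ identical sensors with arrival rate $\lambda$, we have $\eta=1/(N\lambda)$.

**Theorem 3.** Use the standard design with the common system, and rule (4). For every $k$,
$$P_k\preceq\alpha\bar P_k\preceq\alpha\,\mathbb E[P_k^\infty]$$
with probability at least $1-nK(1)\exp\big(-p/(2h^2\eta)\big)$.

See Appendix G for proof.

When $\eta$ is not small, a comparison with less reliable channels is still available. Let $P_k^{\infty,F}$ be the infinite-bandwidth covariance when each loss probability $q_i$ is replaced by $q_i^{1/F}$. For small $\lambda_i$, this divides the arrival rate by about $F$.

**Theorem 4.** Let $0<\delta<1$ and $h=2$. Let $L$ be the least integer with $2^L\ge\lambda^{-1}\ln(4n/\delta)$, and put $F:=2\lceil40nL/\delta\rceil^2$. For every network there are design matrices such that the common system, packets of length $mK(1)=O(mnL)$ and rule (4) give
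$$\mathbb P\big(P_k\preceq4P_k^{\infty,F}\big)\ge1-\delta\quad\text{for every }k.$$
This holds for any coupling of the two loss patterns.

See Appendix H for proof. We do not claim that this value of $F$ is tight.

## 4 Example

In this section, we evaluate the usual smart sensor on a scalar random walk. Let $0<\lambda<1$, $A=C_1=1$, $Q=\Sigma_0=\lambda^{-2}$ and $\lambda_1=\lambda$.

**Proposition 3.** Suppose every sensor of the $M$-fold split transmits its steady-state local Kalman estimate. Then every fusion rule, including those that use all past packets, satisfies
$$\liminf_{M\to\infty}\rho\ \ge\ \frac1{\lambda\,(2+\ln(1/\lambda))}.$$

**Proof.** The local filter is
$$\hat x_k^{(i)}=(1-\kappa)\hat x_{k-1}^{(i)}+\kappa\sqrt M\,y_k^{(i)},\qquad\frac{\kappa^2}{1-\kappa}=\frac QM,$$
so $\kappa\to0$ as $M\to\infty$. The delivered packets of a sensor are equivalent to weighted sums of its measurements over the disjoint intervals between arrivals.

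Reveal $x_0,\dots,x_{k-1}$ to the estimator. Then only sensors with $\gamma_k^{(i)}=1$ carry information on $x_k$. If such a sensor's previous arrival was $g$ steps earlier, the information is $(M\sum_{t<g}(1-\kappa)^{2t})^{-1}$. We set $g=k+1$ if there was no previous arrival. Jensen's inequality gives
$$\mathbb E[e_k^2]\ge\Big(\lambda^2+\lambda\,\mathbb E\Big[\frac1{\sum_{t<g}(1-\kappa)^{2t}}\Big]\Big)^{-1}.$$
As $k\to\infty$, the law of $g$ becomes geometric with parameter $\lambda$. Letting $M\to\infty$ afterwards, the expectation tends to
$$\mathbb E[1/g]=\frac{\lambda\ln(1/\lambda)}{1-\lambda}\le\lambda\,(1+\ln(1/\lambda)).$$
Since $\bar P_k\le1/\bar S(0)=1/\lambda$, the claim follows from (5). ∎

On the same network, Proposition 1 achieves price $O(\ln(2/\lambda))$ with packets of the same length $D=1$. The loss is therefore caused by the local pre-processing, and no choice of fusion coefficients can repair it.

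## 5 Conclusion

In this paper, we determined the worst-case price of short packets in dense sensor fusion over independent lossy channels, up to absolute constants, for $n\ge2$ and $\lambda\le m/n$. Feedback-free dyadic summaries attain it, whereas local Kalman estimates can be far worse. We also gave a factor-$2$ design for individual networks over a finite horizon in the dense limit, and high-probability guarantees for finite networks.

The constants and the computational cost of (4) have not been optimized. Future work may address sharp constants, digital packets for unstable processes, and the best factor $F$ in Theorem 4.

## Appendix A. Summary of Variable Notations

| Variables | Meanings |
|---|---|
| $D$, $D^*$ | Packet length and critical packet length |
| $M$ | Number of copies of each sensor in the split |
| $S_i$, $\bar S(d)$ | Information of sensor $i$, and mean delivered information at age $d$ |
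| $P_k^\infty$, $\bar P_k$ | Infinite-bandwidth covariance and its deterministic counterpart |
| $P_k$ | Conditional error covariance of rule (4) |
| $h$, $L$ | Resolution and number of dyadic levels |
| $\mathcal B_k$, $d_B$ | Partition used at time $k$, and nominal age of $B$ |
| $G(d)$ | Design matrix for nominal age $d$ |
| $K$, $p$ | Number of slots, and probability of sending a slot |

## Appendix B. Proof of Lemma 3

For $0<t<k$, block row $t$ of $J_k$ acts as
$$(J_k\xi)_t=Q^{-1}(\xi_t-A\xi_{t-1})-A'Q^{-1}(\xi_{t+1}-A\xi_t).$$
Thus (1) reads $(J_k\xi)_t+G\xi_t=0$.

(i) Suppose $\xi\in\Xi(B,G)$ vanishes at both ends of $B$. Extend it by zero to $\{0,\dots,k\}$, where $k=\max B$. Then $(J_k+I\otimes G)\xi$ vanishes at every time at which $\xi$ does not. Hence $\xi'(J_k+I\otimes G)\xi=0$, which forces $\xi=0$. Elements of $\Xi(B,G)$ are therefore determined by their two end values, and the dimension is at most $2n$.

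Next, put
$$\mathcal H(z):=-Q^{-1}A+(Q^{-1}+A'Q^{-1}A+G)z-A'Q^{-1}z^2,\qquad\det\mathcal H(z)=\sum_{j=0}^{2n}\chi_jz^j.$$
If $|z|=1$ and $z$ is not an eigenvalue of $A$, then
$$z^{-1}\mathcal H(z)=(I-z^{-1}A)^*Q^{-1}(I-z^{-1}A)+G\succ0 .$$
So the coefficients $\chi_j$ are not all zero.

Equation (1) says that $\mathcal H$, evaluated at the forward shift, annihilates $\xi$. Apply the adjugate of $\mathcal H$, which has degree at most $2n-2$. We get $\sum_j\chi_j\xi_{t+j}=0$ whenever $t,t+2n\in B$.

Let $\mathcal V(B,G)$ consist of the scalar sequences satisfying these $\max\{|B|-2n,0\}$ equations. The equations are distinct shifts of a nonzero vector and hence linearly independent. This gives the stated dimension.

(ii) Let $\xi=(J_k+\mathcal I_0)^{-1}E_k'u$ with $u\in\mathbb R^n$. The vector $E_k'u$ vanishes at all times $t<k$, so $\xi_B\in\Xi(B,G_B)$ for every $B$. By hypothesis, $(J_k+\mathcal I)\xi=E_k'u$. Hence $\mathcal P_k(\mathcal I)u=E_k\xi=\mathcal P_k(\mathcal I_0)u$. ∎

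## Appendix C. Proof of Lemma 4

Put $T=k+1$ and $t_0=T$, and let
$$t_\ell:=2^\ell\max\{\lfloor T/2^\ell\rfloor-h,\,0\},\qquad1\le\ell\le L.$$
Then $t_{\ell+1}\le t_\ell$, and both are multiples of $2^\ell$. For each $\ell<L$, tile $[t_{\ell+1},t_\ell)$ by level-$\ell$ blocks. If $t_L>0$, add the interval $[0,t_L)$ with nominal age $d_{\max}$.

For a tile $B=[a2^\ell,(a+1)2^\ell)$, set
$$r:=\lfloor T/2^\ell\rfloor-a-1\ge0,\qquad d_B:=r2^\ell.$$
From $a2^\ell\ge t_{\ell+1}$ we get $a\ge2\lfloor T/2^{\ell+1}\rfloor-2h\ge\lfloor T/2^\ell\rfloor-1-2h$. Thus $r\le2h$, and each level has at most $2h+1$ tiles. If $\ell\ge1$, then $(a+1)2^\ell\le t_\ell$ gives $r\ge h$.

For $t\in B$ we have
$$k-t\ge T-(a+1)2^\ell\ge r2^\ell,\qquad k-t+1\le T-a2^\ell<(r+2)2^\ell .$$
For $\ell=0$ we have $k-t=d_B$ exactly. Every $t<t_L$ has $k-t\ge T-t_L\ge d_{\max}$. These facts prove (ii) and (iii).

Let $k-d_B\le s\le k$. By (ii), $B\subseteq\{0,\dots,s\}$. If $B$ is a tile, at most $r\le2h$ later blocks of its level lie in $\{0,\dots,s\}$. If $B=[0,t_L)$, at most $h$ multiples of $2^L$ lie in $(t_L,s+1]$. This proves (i).

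If $d_B<d_{\max}$, then (2) follows from (iii) and the inequality $1-q^{\beta u}\le\beta(1-q^u)$, valid for $\beta\ge1$ and $u>0$. If $d_B=d_{\max}$, it follows from $1-q_i^{d_{\max}+1}\ge1-e^{-h}\ge h/(h+1)$. ∎

## Appendix D. Proof of Proposition 1

**Step 1: typical loss patterns.** All copies of a sensor use the same matched system. Fix an original sensor $i$, an interval $B\in\mathcal B_k$ and one coefficient of $(B,d_B)$. By Lemma 4, the number of copies from which this coefficient is collected is binomial, with mean $Mp(1-q_i^{d_B+1})\ge Mp\lambda$.

There are at most $NK$ such counts. Let $\mathcal G_k$ be the event that each is at least $1-1/h$ times its mean. Chebyshev's inequality gives
$$\mathbb P(\mathcal G_k^c)\le\delta_M:=\frac{NKh^2}{Mp\lambda}.$$

Let $\Pi_{i,B}$ project onto $(I_B\otimes C_i)\Xi(B,\bar S(d_B))$. On $\mathcal G_k$ we have $H_k'H_k\succeq(1-1/h)p\,\mathcal I$, where
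$$\mathcal I:=\operatorname{Diag}_B\sum_i(1-q_i^{d_B+1})(I_B\otimes C_i)'\Pi_{i,B}(I_B\otimes C_i).$$
The matrix $\mathcal I$ satisfies the hypothesis of Lemma 3(ii) with $G_B=\bar S(d_B)$. Together with (2) and Lemma 1(i), this yields $P_k\preceq\alpha\bar P_k$ on $\mathcal G_k$.

**Step 2: the remaining patterns.** The estimator uses (4) when $\mathcal G_k$ holds. Otherwise it sets $\hat x_k=A\hat x_{k-1}$, with $\hat x_{-1}=0$.

Suppose the run of failures ending at time $k$ has length exactly $j\ge1$. By Lemma 1(iii), the conditional error covariance has norm at most $c(1+\|A\|^2)^j$, with $c$ independent of $M$ and $k$.

The event $\mathcal G_k$ depends only on the arrivals and slot choices at times $k-d_{\max},\dots,k$. Events spaced $d_{\max}+1$ steps apart are thus independent. Once $\delta_M\le1$, such a run has probability at most $\delta_M^{j/(d_{\max}+1)}$. The failures therefore contribute at most
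$$c\sum_{j\ge1}\Big[(1+\|A\|^2)\,\delta_M^{1/(d_{\max}+1)}\Big]^j=o(1)$$
in norm, uniformly in $k$. Since $\bar P_k^{-1}$ is bounded, the first claim follows.

**Step 3: signs.** Let $A$ be Schur stable, so that $\|J_k^{-1}\|$ is bounded in $k$. The estimator now always applies $W_k$ to $b_k:=\sqrt{\pi/2}\,\operatorname{sgn}(z_k)$.

Condition on the seed and the indicators, and put $\mu=H_k\mathbf x$. Given $\mathbf x$, the entries of $b_k$ are independent with variance at most $\pi/2$. Entry $j$ has mean $\int_0^{\mu_j}e^{-t^2/2}dt$, which differs from $\mu_j$ by at most $|\mu_j|^3/6$. Hence $b_k=\mu+\tilde v+\beta$, where $\mathbb E[\tilde v\mid\mathbf x]=0$, $\mathbb E[\tilde v\tilde v']\preceq\frac\pi2I$, and $\beta$ is the bias.

There are $O(M)$ entries, and each $\mu_j$ is centered Gaussian with variance $O(1/M)$. Thus $\mathbb E\|\beta\|^2=O(M^{-2})$. Moreover,
$$P_k=(E_k-W_kH_k)J_k^{-1}(E_k-W_kH_k)'+W_kW_k',\qquad\|P_k\|\le\|J_k^{-1}\|.$$
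So $W_k$ is bounded, and the conditional error matrix is at most $\frac\pi2P_k+o(1)I$, uniformly in $k$ and in the conditioning.

Finally, Step 1 gives $\mathbb E[P_k]\preceq\alpha\bar P_k+\delta_M\|J_k^{-1}\|I$. ∎

## Appendix E. Proof of Proposition 2

**Step 1: the network.** Put
$$b:=\min\{m,\lfloor n/2\rfloor\},\qquad\nu:=\max\{1,\lfloor n/m\rfloor-1\}.$$
Considering the cases $m\le n/2$ and $m>n/2$ separately gives
$$b(\nu+1)\le n,\qquad b\nu\ge n/3,\qquad\nu\le n/m.$$
In particular, $\nu\lambda\le1$. Define
$$a:=1-\frac{\nu\lambda}2,\qquad\sigma^2:=\frac b{\lambda(1-a^2)},\qquad\Lambda:=\ln\Big(1+\frac{2\pi}{\nu\lambda}\Big).$$
Then $1/2\le a<1$ and $\Lambda\ge D^*/n$.

The process consists of $b$ independent delay lines. Each has components $x^0,\dots,x^\nu$ and dynamics
$$x^0_{k+1}=w^0_k,\qquad x^j_{k+1}=x^{j-1}_k+w^j_k\quad(1\le j\le\nu).$$
Its noise covariance and initial covariance both equal $\operatorname{Diag}(\sigma^2,1/\nu,\dots,1/\nu)$.

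A single sensor, with arrival rate $\lambda$, measures $u_k:=x_k^0-ax_k^\nu$ on each line. The matrix $A$ is nilpotent. Its kernel is spanned by the last coordinates of the lines, so the system is observable because $a\ne0$. Let $\Omega$ project onto these $b$ coordinates.

On each line, write $s_k:=x_k^0$, with $s_k:=0$ for $k<0$. Then $x_k^\nu=s_{k-\nu}+\zeta_k$. The variables $\zeta_k$ are independent of each other and of $s$, and have variance at most $1$.

**Step 2: the benchmark.** For $k\ge\nu$ we have $x_k^\nu=u_{k-\nu}+ax^\nu_{k-\nu}+\zeta_k$. Hence
$$x_k^\nu=\sum_{1\le j\le k/\nu}a^{j-1}u_{k-j\nu}+\sum_{0\le j\le k/\nu}a^j\zeta_{k-j\nu}.$$
The matrix $\bar P_k$ is the optimal covariance when each $u_{k-t}$ is observed in independent noise of variance
$$\frac1{1-(1-\lambda)^{t+1}}\le1+\frac1{\lambda(t+1)}.$$
Substitute these observations into the first sum, and omit the second. The resulting error on one line is at most
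$$\frac2{1-a^2}+\frac1{a^2\nu\lambda}\ln\frac1{1-a^2}\le\frac4{\nu\lambda}\Big(1+\ln\frac2{\nu\lambda}\Big)\le\frac{4\Lambda}{\nu\lambda}.$$
Therefore
$$\sup_k\operatorname{tr}(\Omega\bar P_k)\le\frac{4b\Lambda}{\nu\lambda}.\tag{6}$$

**Step 3: the information in the packets.** Stack $s,u,\zeta$ over all lines and over the times $0,\dots,T-1$. Then $u=\Delta s-a\zeta$, where $\Delta$ acts on each line by $(\Delta s)_k=s_k-as_{k-\nu}$. Copy $i$ of the sensor observes $M^{-1/2}u+v^{(i)}$.

Let $\Sigma$ be the minimum error matrix for $s$, given $\zeta$, the seed, the indicators and all packets delivered before time $T$. We claim that
$$\Sigma\succeq(\sigma^{-2}I+\Delta'\Phi\Delta)^{-1}\quad\text{for some }\Phi\succeq0\text{ with }\operatorname{tr}\Phi\le2\lambda DT.\tag{7}$$
Let $R$ be the number of delivered packets, so that $\mathbb E[R]=M\lambda T$.

*Linear schemes.* The proof of Lemma 2, with $\zeta$ also given, shows that $s$ has conditional covariance $(\sigma^{-2}I+M^{-1}\Delta'\sum_i\Pi_{i,T-1}\Delta)^{-1}$. The ranks of the projectors sum to at most $DR$. Jensen's inequality gives (7).

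*Digital schemes.* Condition on $\zeta$, the seed and the indicators. The transcript $Z$ of delivered packets takes at most $2^{DR}$ values.

The event $Z=z$ says that each sensor, responding to the earlier part of $z$, produces its own packets in $z$. It is thus an intersection of conditions that each involve one sensor's measurements. Consequently, the vectors $v^{(i)}$ remain independent given $(u,Z)$.

Put $\mu_i:=\mathbb E[v^{(i)}\mid u,Z]$. Differentiating the Gaussian integrals gives
$$\nabla_u\ln\mathbb P(Z\mid u)=M^{-1/2}\sum_i\mu_i.$$
By conditional independence, $\mathbb E[\mu_i'\mu_j\mid u]=\mathbb E[v^{(i)\prime}v^{(j)}]=0$ for $i\ne j$.

Let $\mu$ and $v$ stack the $\mu_i$ and the $v^{(i)}$. For a fixed value $z$, Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbb E[e^{\mu'v}\mid u,Z=z]\le\frac{e^{\|\mu\|^2/2}}{\mathbb P(z\mid u)}.$$
Hence $\|\mu\|^2\le-2\ln\mathbb P(z\mid u)$. The Fisher matrix $\mathcal F(u)$ of $Z$ therefore has trace at most $2/M$ times the entropy of $Z$ given $u$, in nats. This is at most $2DR/M$.

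We now use the van Trees inequality (Van Trees, 1968). For a parameter with prior $\mathcal N(0,\sigma^2I)$ and a finite-valued observation with smooth positive likelihoods, it states that every estimator has error matrix at least $(\sigma^{-2}I+\bar{\mathcal F})^{-1}$. Here $\bar{\mathcal F}$ is the prior mean of the Fisher matrix.

The inequality applies after discarding transcripts of probability zero, which do not depend on $u$. In our case $\bar{\mathcal F}=\Delta'\,\mathbb E[\mathcal F(u)]\,\Delta$. Averaging over the conditioning and applying Jensen's inequality proves (7).

**Step 4: the error.** Put $\Psi:=\Delta^{-1}$ and $Y:=\sigma^{-2}\Psi'\Psi+\Phi$. Since $\operatorname{tr}(\Psi'\Psi)\le bT/(1-a^2)$, we have $\operatorname{tr}Y\le3\lambda DT$. By (7) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}\Sigma\ge\operatorname{tr}(\Psi Y^{-1}\Psi')\ge\frac{\|\Psi\|_*^2}{\operatorname{tr}Y}\ge\frac{\|\Psi\|_*^2}{3\lambda DT}.$$

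On each line, $\Delta$ differs from its circulant version by a matrix of rank at most $\nu$. Both inverses have norm at most $1/(1-a)$, so their nuclear norms differ by at most $2\nu/(1-a)$. The circulant has singular values $|1-ae^{2\pi\mathrm i\nu j/T}|$, $0\le j<T$. It follows that
$$\lim_{T\to\infty}\frac{\|\Psi\|_*}{bT}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|1-ae^{\mathrm i\omega}|}\ge\frac1\pi\int_0^\pi\frac{d\omega}{1-a+\omega}=\frac\Lambda\pi.$$

Subtracting $\zeta_k$ from an estimate of $x_k^\nu$ gives an estimate of $s_{k-\nu}$ with the same error. Hence $\sum_{k<T}\mathbb E[e_k'\Omega e_k]\ge\operatorname{tr}\Sigma-b\nu\sigma^2$, and
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[e_k'\Omega e_k]\ge\frac{b^2\Lambda^2}{3\pi^2\lambda D}.$$
The ratio of this bound to that in (6) is $b\nu\Lambda/(12\pi^2D)\ge D^*/(36\pi^2D)$. ∎

## Appendix F. Proof of Theorem 2

**Lower bound.** For one copy of sensor $i$, let $\Pi_k$ be the projectors of Lemma 2, with $\Pi_{-1}=0$. Their ranges are nested. Thus $\Pi_k-\Pi_{k-1}$ is a projector of rank at most $D$, and it vanishes unless the packet at time $k$ arrives.

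Let $X_{i,k}$ be the average of $\mathbb E[\Pi_k-\Pi_{k-1}]$ over the $M$ copies. These matrices are feasible for Problem 2. By Lemma 2 and the convexity of $\mathcal P_k$, the cost of the scheme is at least their objective value, and hence at least $V$.

**Upper bound.** Take an optimizer. The eigenvalues of $X_{i,k}/\lambda_i$ lie in $[0,1]$ and sum to at most the integer $D$. Such a vector is a convex combination of zero–one vectors with at most $D$ ones. Hence $X_{i,k}/\lambda_i$ is the mean of a random projector $U_{i,k}$ of rank at most $D$.

Each copy draws these projectors from the seed, independently across copies and times. It sends the coordinates of its projected measurement history.

For one copy, put $Z:=\sum_{s\le k}\gamma_sU_{i,s}$, where $\gamma_s$ are its arrival indicators. The summands are independent projectors with means $X_{i,s}$. Thus $\mathbb E[Z]=Y_{i,k}\preceq I$ and
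$$\mathbb E[Z^2]=Y_{i,k}+Y_{i,k}^2-\sum_{s\le k}X_{i,s}^2\preceq2Y_{i,k}.$$
The projector $\Pi_k$ of Lemma 2 projects onto the range of $Z$. Since $z-z^2/4\le1$ for all real $z$, we have $\Pi_k\succeq Z-Z^2/4$. Therefore $\mathbb E[\Pi_k]\succeq Y_{i,k}/2$.

By the law of large numbers, the average of $\Pi_k$ over the copies converges to $\mathbb E[\Pi_k]$. For fixed $k$, the map $\mathcal P_k$ is bounded and continuous. By Lemma 2 and Lemma 1(i), the conditional-mean estimator has limiting cost at most $2V$. ∎

## Appendix G. Proof of Theorem 3

We use the matrix Chernoff inequality (Tropp, 2012). Let $X_i$ be independent random matrices of size at most $n$, with $0\preceq X_i\preceq\eta I$ and $\sum_i\mathbb E[X_i]=pI$. Then, for $0<\epsilon<1$, the relation $\sum_iX_i\succeq(1-\epsilon)pI$ fails with probability at most $n\exp(-\epsilon^2p/(2\eta))$.

For the common system,
$$H_k'H_k=\operatorname{Diag}_{B\in\mathcal B_k}\sum_\phi\phi\phi'\otimes S_{B,\phi}.$$
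Here $S_{B,\phi}$ is the sum of $c'c$ over those rows $c$ of the matrices $C_i$ whose coefficient along $\phi$ is collected.

Lemma 3(ii) applies to $\operatorname{Diag}_B(\sum_\phi\phi\phi'\otimes G(d_B))$. So, for any design and any $0<\theta\le1$,
$$S_{B,\phi}\succeq\theta G(d_B)\ \text{for all }B,\phi\quad\Longrightarrow\quad P_k\preceq\theta^{-1}\mathcal P_k\big(\operatorname{Diag}_B(I_B\otimes G(d_B))\big).\tag{8}$$

The contributions of different sensors to $S_{B,\phi}$ are independent. Each is at most $S_i\preceq\eta\bar S(0)\preceq\eta\bar S(d_B)$, and their means sum to $p\bar S(d_B)$. Normalize by $\bar S(d_B)$ on its range, and apply the Chernoff inequality with $\epsilon=1/h$.

There are at most $K(1)$ pairs $(B,\phi)$. With the stated probability, the premise of (8) thus holds with $\theta=(1-1/h)p$. Now apply (2) and Lemma 1. ∎

## Appendix H. Proof of Theorem 4

For real $s>0$, let $U(s)$ be a random set that contains each sensor $i$ independently with probability $1-q_i^s$. Write $S(U):=\sum_{i\in U}S_i$.

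**Lemma 5.** Let $g\ge1$ be an integer. If $U_0\sim U(s)$ and $\tilde U\sim U(gs)$ are independent, then $S(\tilde U)\succeq\frac12S(U_0)$ with probability at least $1-2n/g$.

**Proof.** Realize $\tilde U$ as $U_1\cup\dots\cup U_g$, where $U_0,\dots,U_g$ are independent and identically distributed. Let $V_j$ consist of the sensors that belong to $U_j$ only, and put $\Sigma:=S(U_0\cup\tilde U)$.

The sets $V_j$ are disjoint, so $\sum_j\operatorname{tr}(\Sigma^\dagger S(V_j))\le n$. By symmetry, each term has mean at most $n/(g+1)$. By Markov's inequality, $S(V_0)\preceq\Sigma/2$ with probability at least $1-2n/g$. On this event,
$$S(\tilde U)=\Sigma-S(V_0)\succeq\Sigma/2\succeq S(U_0)/2.\qquad∎$$

Take $g:=\lceil40nL/\delta\rceil$, so that $F=2g^2$. For $d<d_{\max}$, consider independent sets with laws $U((d+1)/g^2)$, $U((d+1)/g)$ and $U(d+1)$. Apply Lemma 5 to both consecutive pairs, and average over the middle set. Some realization of the middle set then gives a deterministic matrix $G(d)$ with
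$$\mathbb P\Big(S\big(U(d+1)\big)\not\succeq\tfrac12G(d)\Big)+\mathbb P\Big(G(d)\not\succeq\tfrac12S\big(U((d+1)/g^2)\big)\Big)\le\frac{4n}g.\tag{9}$$
Set $G(d_{\max}):=\sum_iS_i$.

For each $B\in\mathcal B_k$ we need two relations:

(a) $S(\{i:\tau_k^{(i)}\le d_B\})\succeq\frac12G(d_B)$;

(b) $G(d_B)$ dominates half of the information that the degraded benchmark has for each $t\in B$.

First let $d_B<d_{\max}$. The set in (a) has law $U(d_B+1)$. In (b) it suffices to consider the earliest $t\in B$, whose set of contributing sensors has law $U((k-t+1)/F)$. By Lemma 4(iii), this set is stochastically contained in $U((d_B+1)/g^2)$. So (9) bounds the failure probability for $B$. There are at most $5L$ such intervals, and their total failure probability is at most $20nL/g\le\delta/2$.

Now let $d_B=d_{\max}$. Relation (b) always holds, and (a) is the same event for all such $B$. Let $S_{\rm miss}$ be the sum of $S_i$ over the sensors with $\tau_k^{(i)}>d_{\max}$. Then
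$$\mathbb E\operatorname{tr}\big(G(d_{\max})^\dagger S_{\rm miss}\big)\le ne^{-\lambda d_{\max}}\le\delta/4.$$
By Markov's inequality, (a) fails with probability at most $\delta/2$.

With probability at least $1-\delta$, all these relations hold. Since $p=1$, relation (a) is the premise of (8) with $\theta=1/2$. Relation (b) and Lemma 1(i) then give
$$P_k\preceq2\,\mathcal P_k\big(\operatorname{Diag}_B(I_B\otimes G(d_B))\big)\preceq4P_k^{\infty,F}.\qquad∎$$
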